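# Lower Bounds on Packet Size and Sampling Rate in Self-triggered Model Predictive Control with a Slope-Constrained Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the self-triggered Model Predictive Control architecture of Hashimoto, Adachi and Dimarogonas. In it, an optimal input with slope at most $K_u$ is recomputed at every transmission, and $N$ of its values are sent to the plant and held. We take quadratic costs, a terminal region of radius $\rho$ and a local controller that takes over at radius $\sqrt2\rho$, and we ask for convergence from every feasible state. We construct a three-state, single-input Lipschitz plant on which no triggering and sample selection rule achieves this unless $N>10^{-4}\min\{K_u,1/K_u\}/\rho$. For fixed $K_u$, a packet of this order is large enough to carry the whole plan. The example also disproves the published convergence theorem, which allows any $N$. Conversely, under the standing Lipschitz and terminal assumptions, one sample per packet suffices when $K_u\ge C/\rho$ and the sampling period is at most $c\rho/K_u$. Outside the regime $K_u=O(\rho)$ of almost constant plans, both orders are optimal on our example, and its best minimum inter-execution time with one sample per packet is of order $\rho^2$.

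## I. Introduction

Self-triggered control reduces network traffic by deciding at each transmission when the next one should occur [2]. It combines naturally with Model Predictive Control (MPC), which computes an input trajectory over a whole horizon. A network cannot carry such a trajectory, and Hashimoto, Adachi and Dimarogonas [1] therefore proposed to send $N$ adaptively chosen samples of it. To control the hold error, they add the constraint $\|\dot u\|\le K_u$ to the Optimal Control Problem (OCP). Their Theorem 1 asserts, for every $N$, that the state reaches the region of a local controller in finite time. For quadratic costs and a terminal region of radius $\rho$, their explicit bound on the inter-execution time has order $\rho^2/K_u$, and $K_u$ is only required to exceed a multiple of $\rho$. It is natural to ask how much better a different triggering or selection rule could do.

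Several later schemes aim to be less conservative. They optimize over piecewise constant inputs for linear plants [3], dispense with the optimal cost as a Lyapunov function [4], use a first-order hold [5], or adapt the horizon [6]. Feasibility under held inputs is treated in [7] and, for linear plants with adaptive sampling, in [8]. These works give sufficient conditions. It is also known that constraints can make MPC nonrobust [9], and that a contracting terminal region can absorb small errors [10], [11]. To our knowledge, there is no lower bound that covers all triggering and selection rules in the architecture of [1].

The contribution of this paper is to give such bounds, together with strategies that attain them in the ranges stated below. Throughout, the costs are quadratic, the local controller takes over at radius $\sqrt2\rho$, and convergence is required from every state at which the OCP is feasible.

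- On one fixed plant satisfying the assumptions of [1], every rule needs more than $10^{-4}\min\{K_u,1/K_u\}/\rho$ samples per packet. Sampling the whole plan uniformly and sending it once needs $O(K_u/\rho)$ samples. For bounded $K_u$, adaptive selection therefore saves at most a constant factor in the worst case. In particular, Theorem 1 of [1] is false as stated.
- For every plant satisfying Assumptions 1 and 2 below, convergence with $N=1$ does hold if $K_u\ge C/\rho$. The sampling period may then have order $\rho/K_u$, which exceeds the bound in [1] by a factor of order $1/\rho$.
- On the fixed plant, for $N=1$, small $\rho$ and $K_u\ge10^4\rho$, neither of these two orders can be improved. The best minimum inter-execution time over all such $K_u$ is $\Theta(\rho^2)$.

The lower bounds concern the architecture of [1], where the same OCP is solved at each update and values of its solution are held. They do not cover schemes that change the OCP or fall back on an earlier plan.

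Section II formulates the problem, and Section III derives the lower bounds. Section IV constructs the inputs needed for the stability analysis in Section V. Section VI shows that feasibility is also lost for linear plants, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $s_+=\max\{s,0\}$, and $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the plant, the cost matrices and the horizon, and never on $\rho$, $K_u$, $N$ or the sampling intervals. The same applies to the constants in $O(\cdot)$ and $\Theta(\cdot)$. Statements of [1] are numbered as in its arXiv version.

### B. System Definition

After scaling the input, the plant is
$$\dot x=\phi(x,u)=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \|u\|\le1. \tag{1}$$

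**Assumption 1.** We have $f(0)=0$ and $\|g(x)\|\le L_G$ for all $x$. For $\|u\|\le1$, the map $\phi(\cdot,u)$ is globally Lipschitz with constant $L_\phi$.

Since $2g(x)u=\phi(x,u)-\phi(x,-u)$, the map $g$ is also Lipschitz. An *input* is a measurable function with values in the unit ball. It is *admissible* on an interval if it is $K_u$-Lipschitz there.

### C. Optimal Control Problem

Let $F(x,u)=x^{\mathsf T}Qx+u^{\mathsf T}Ru$ and $V_f(x)=x^{\mathsf T}Px$, with $P,Q,R$ positive definite, and let $\Omega(\varepsilon)=\{x:V_f(x)\le\varepsilon\}$. We take
$$\varepsilon_f=\rho^2,\qquad \varepsilon=2\rho^2,\qquad 0<\rho\le1 .$$
The ratio $\varepsilon/\varepsilon_f=2$ is that of the nonlinear example in [1].

**Assumption 2.** There is a feedback $\kappa$ such that $\|\kappa(x)\|\le1$ and $2x^{\mathsf T}P\phi(x,\kappa(x))\le-F(x,\kappa(x))$ on $\Omega(\varepsilon)$.

In [1] it is also required that $\|\dot\kappa\|\le K_u$ along the local closed loop. The example of Section III satisfies this condition, and our positive results do not use it.

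**Problem 1 (OCP).** Given $x(0)$, minimize
$$\int_0^{T_p}F(x(s),u(s))\,ds+V_f(x(T_p))$$
over admissible inputs on $[0,T_p]$, subject to (1) and $x(T_p)\in\Omega(\varepsilon_f)$.

As in [1], the value $u(0)$ is free. Let $\mathcal X$ be the set of states at which Problem 1 is feasible, and let $J^*$ be the optimal cost. By the Arzelà–Ascoli theorem, $\mathcal X$ is closed and the minimum is attained. We call a minimizer $u^*$ a *plan*.

Gronwall's inequality, applied backward in time, shows that $\mathcal X$ and $J^*$ are bounded independently of $\rho$ and $K_u$. Hence $\mathcal X$ equals the stability region $\Sigma_V=\{J^*\le J_0\}$ of [1] once $J_0$ exceeds a constant. The only requirement on $J_0$ in [1] is $\Omega(\varepsilon)\subseteq\Sigma_V$. Assumption 3 of [1] holds for our costs.

### D. Packets and Strategies

A *packet with at most $N$ samples* consists of instants $0=s_0<s_1<\dots<s_j=\Delta\le T_p$, with $j\le N$, and the corresponding values of the current plan. The plant applies $u^*(s_{i-1})$ on $[s_{i-1},s_i)$, and Problem 1 is solved again at $x(\Delta)$. The packet *fails* if the state stays outside $\Omega(\varepsilon)$ on $[0,\Delta]$ and $x(\Delta)\notin\mathcal X$.

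A *strategy* is any rule for choosing packets. It may use the model and the entire past. It *succeeds* from a state if the trajectory enters $\Omega(\varepsilon)$ within finitely many packets, with Problem 1 feasible at every update before then. It is *valid* if it succeeds from every state of $\mathcal X\setminus\Omega(\varepsilon)$. Its *minimum inter-execution time* is the infimum of the lengths $\Delta$ that it uses. Algorithm 2 of [1] is one such rule.

## III. Deriving the Lower Bounds

### A. The plant

Let $x=(p,y,z)$, $m=1$ and $T_p=2$. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ with $\chi(p)=1$ for $p\le-1/2$ and $\chi(p)=0$ for $p\ge-1/4$. Consider
$$
\begin{aligned}
\dot p&=u,\\
\dot y&=|z|-\min\{p,\,2|y|\},\\
\dot z&=3\chi(p)(1-u)-(1-\chi(p))\operatorname{sat}(z),
\end{aligned}\tag{2}
$$
with
$$w=p-y,\qquad V_f=w^2+y^2+z^2,\qquad F=\frac{\|x\|^2+u^2}{102},\qquad\kappa=-7w .$$
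Throughout this section, $\rho\le10^{-4}$ and $K_u\ge10^4\rho$.

Assumption 1 is immediate. On $\Omega(\varepsilon)$ we have $|p|\le2\rho$, $\dot z=-z$, and $\dot y=-y+d$ with $|d|\le|w|+|z|$. Under $\kappa$, therefore,
$$\tfrac12\dot V_f\le-6w^2-y^2-z^2+2|wy|+|wz|+|yz|\le-\tfrac14V_f .$$
Since $\|x\|^2+\kappa^2\le51V_f$ and $|\kappa|\le1$, Assumption 2 follows. Moreover,
$$|\dot\kappa|\le7(8|w|+|y|+|z|)\le81\rho\le K_u .$$
The feedback reduces $V_f$ by a factor of at least $e>2$ over the horizon, so $\Omega(\varepsilon)\subseteq\mathcal X$. Thus all assumptions of [1] hold.

We will choose a state that has exactly one feasible input. This input begins with a ramp, and it is still close to $1$ at the end of the horizon. A short packet will fail because the horizon recedes and the input cannot be lowered in time. A long packet will fail because holding the ramp makes $z$ overshoot.

### B. A state with a unique plan

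Take parameters satisfying
$$0\le\theta\le4\rho,\qquad 0<\ell\le\tfrac1{10},\qquad K_u\ell\le\tfrac1{10},\qquad K_u\theta\le\tfrac1{10}. \tag{3}$$
Put $t_*=2-\theta$ and $\nu(h)=\sqrt{(1+h)^2+h^2}$. We write inputs as $u=1-a$, so that $a\ge0$. On $[0,2]$, define the admissible input $u^\circ=1-a^\circ$ by
$$a^\circ(s)=K_u(\ell-s)_++K_u(s-2+2\theta)_+ .$$
Define $x^\circ=(p^\circ,y^\circ,z^\circ)$ by
$$z^\circ(s)=-\tfrac32K_u(\ell-s)_+^2,\qquad\dot p^\circ=u^\circ,\qquad\dot y^\circ=|z^\circ|-p^\circ,$$
with end values $p^\circ(2)=\rho(1+2\theta)/\nu(\theta)$ and $y^\circ(2)=\rho(1+\theta)/\nu(\theta)$. Then $V_f(x^\circ(2))=\rho^2$.

We check that $x^\circ$ solves (2). By (3), $p^\circ$ is increasing and $p^\circ(0)<-1.9$. Hence $\chi(p^\circ)=1$ on the first ramp. On the last ramp $p^\circ\ge-2\theta$, so $\chi(p^\circ)=0$. This gives the equation for $z$. Where $p^\circ>0$, the function $y^\circ$ decreases, so $p^\circ\le p^\circ(2)\le2y^\circ(2)\le2y^\circ$. The minimum in (2) therefore equals $p^\circ$ throughout. Consequently $x_0:=x^\circ(0)$ belongs to $\mathcal X\setminus\Omega(\varepsilon)$.

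Now apply an arbitrary input from a state at distance $\eta\le1/10$ from $x_0$. Put
$$D(s)=\int_0^s(a-a^\circ),\qquad \Phi(t)=y(t)+(t-t_*)p(t).$$
On $[0,1]$ we have $p\le-1/2$. Hence the state is outside $\Omega(\varepsilon)$ there, and $|z-z^\circ-3D|\le\eta$. With $h=t-t_*$, the Cauchy–Schwarz inequality gives
$$\Phi(t)=(1+h)y+hw\le\nu(h)\sqrt{V_f(x(t))}. \tag{4}$$
On the other hand, $\dot\Phi\ge|z|+(t-t_*)(1-a)$, with equality along $x^\circ$. We integrate this, discarding $|z|$ after time $1$. The change of initial state alters $\Phi(0)$ by at most $3\eta$, so for $t\ge1$,
$$\Phi(t)\ge\beta+G+H(t)+\tfrac12h^2-4\eta. \tag{5}$$
Here $\beta$ does not depend on the input, and
$$G=\int_0^1\Big(|z^\circ+3D|-|z^\circ|+(t_*-s)\dot D\Big)ds,\qquad H(t)=\int_1^t(t_*-s)a(s)\,ds .$$
Along $x^\circ$ at $t=2$, both (4) and (5) are equalities, with $G=0$ and $H=-\frac23K_u\theta^3$. Therefore
$$\beta=-\Psi(\theta),\qquad\text{where}\quad\Psi(h)=\tfrac12h^2-\tfrac23K_uh^3-\rho\nu(h).$$
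In particular $\beta>0$, and $\beta=\rho$ when $\theta=0$.

Finally, $z^\circ\le0$ on $[0,\ell]$ and $z^\circ=0$ on $[\ell,1]$. An integration by parts gives
$$G\ge-2\int_0^\ell D+\int_\ell^1(3|D|+D)+(1-\theta)D(1). \tag{6}$$
Note that $D$ is nondecreasing on $[\ell,1]$.

**Lemma 1.** *Let $0\le t\le\ell$. Suppose that an input, applied from a state at distance $\eta\le1/10$ from $x_0$, satisfies $|D|\le\gamma$ on $[0,t]$ and gives $x(t)\in\mathcal X$. Then*
$$\Psi(\theta+t)-\Psi(\theta)\le2\ell\gamma+4\eta. \tag{7}$$
*Furthermore, $u^\circ$ is the only feasible input of Problem 1 at $x_0$.*

*Proof.* Continue the input on $[t,t+2]$ by a feasible input for $x(t)$, and put $I=\int_\ell^1|D|$. Monotonicity of $D$ on $[\ell,1]$ gives $D(\ell)\le\frac{10}9I$ and $D(1)\ge-\frac{10}9I$. On $[t,\ell]$ we have $\ddot D=\dot a+K_u\ge0$, so $D$ is convex there. Thus $D\le\gamma+\frac{10}9I$ on $[0,\ell]$, and (6) yields
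$$G\ge-2\ell\gamma+\big(-\tfrac29+2-\tfrac{10}9\big)I=-2\ell\gamma+\tfrac23I. \tag{8}$$
With $h=\theta+t$, the inequality $a\ge0$ and the slope bound give
$$H(t+2)\ge-\int_0^hs\,\big(a(t_*+s)-a(t_*-s)\big)\,ds\ge-\tfrac23K_uh^3. \tag{9}$$
By (4), $\Phi(t+2)\le\rho\nu(h)$. Substituting (8) and (9) into (5) proves (7).

For uniqueness, take $t=\gamma=\eta=0$. Then necessarily $G=I=0$, and (9) holds with equality. It follows that $D=0$ on $[\ell,1]$ and $D\le0$ on $[0,\ell]$, and (6) forces $D=0$ on all of $[0,1]$. Equality in (9) forces $a=0$ on $[1,2-2\theta]$ and $\dot a=K_u$ afterwards. Hence $a=a^\circ$. ∎

**Lemma 2.** *Apply a packet of length $\Delta\ge\ell$ at $x_0$, followed by any input. Then, for all $t\ge1$,*
$$\sqrt{V_f(x(t))}\ge\big(\beta+2D(\tfrac12)\big)\,e^{-2(t-t_*)_+}. \tag{10}$$

*Proof.* By Lemma 1 the plan is $u^\circ$. Since $a^\circ$ decreases on $[0,\ell]$, holding its earlier values gives $a\ge a^\circ$ there. On $[\ell,1]$ we have $a\ge0=a^\circ$. Thus $D$ is nonnegative and nondecreasing on $[0,1]$, and (6) gives
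$$G\ge-2\ell D(\ell)+4(\tfrac12-\ell)D(\ell)+2D(\tfrac12)\ge2D(\tfrac12).$$
For $1\le t\le t_*$ we have $H(t)\ge0$ and $\nu(t-t_*)\le1$, so (10) follows from (4) and (5). We also obtain $y(t_*)=\Phi(t_*)\ge\beta+2D(\frac12)$. For $t>t_*$, use $\dot y\ge-2|y|$ and $\sqrt{V_f}\ge y$. ∎

### C. The lower bounds

**Theorem 1.** *Consider the plant (2) with $\rho\le10^{-4}$ and $K_u\ge10^4\rho$.*

*(i) Suppose that*
$$N\le10^{-4}\,\frac{\min\{K_u,1/K_u\}}{\rho}. \tag{11}$$
*Then there is a state in $\mathcal X\setminus\Omega(\varepsilon)$ at which every packet with at most $N$ samples fails. There is also a nonempty open subset of $\mathcal X\setminus\Omega(\varepsilon)$ from which no strategy using such packets succeeds.*

*(ii) There is a state in $\mathcal X\setminus\Omega(\varepsilon)$ at which every packet with one sample and length $\Delta\ge110\rho/K_u$ fails.*

*Proof.* (i) Take $\theta=4\rho$ and $\ell=\frac1{10}\min\{1,1/K_u\}$. By (11), $K_u\rho\le10^{-4}$, so (3) holds. For $\theta\le h\le\theta+\ell$ we have $K_uh\le1/5$, and hence $\Psi'(h)\ge h/2-\sqrt2\rho$. Therefore
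$$\Psi(\theta+t)-\Psi(\theta)\ge\tfrac12\rho t+\tfrac14t^2,\qquad0\le t\le\ell. \tag{12}$$

Consider a packet at $x_0$ with $\Delta<\ell$. Then $|D|\le K_u\Delta^2/2$ on $[0,\Delta]$. If $x(\Delta)\in\mathcal X$, then (7) and (12) give $\Delta^2/4\le K_u\ell\Delta^2\le\Delta^2/10$, which is impossible. Thus the packet fails.

Next let $\Delta\ge\ell$. The sampling instants divide $[0,\ell]$ into at most $N$ intervals, of lengths $d_i$. By the Cauchy–Schwarz inequality and (11),
$$2D(\tfrac12)\ge2D(\ell)=K_u\sum_id_i^2\ge\frac{K_u\ell^2}N\ge100\rho .$$
Whatever input follows the packet, Lemma 2 gives
$$\sqrt{V_f(x(t))}\ge100\rho\,e^{-4-2\theta}>\sqrt2\rho,\qquad1\le t\le4 .$$
Since $\Delta+T_p\le4$, this packet fails as well.

For the second assertion, suppose that states $x^j\in\mathcal X$ satisfy $\eta_j=\|x^j-x_0\|\to0$, and that some strategy succeeds from each of them. By uniqueness of $u^\circ$ and the Arzelà–Ascoli theorem, plans converge uniformly to $u^\circ$ as their initial states tend to $x_0$. We can therefore fix $t_1\in(0,\ell]$ with $K_ut_1\le\rho/2$ such that, for large $j$, every plan computed up to time $t_1$ is within $\rho/2$ of $u^\circ$. The applied input then satisfies $|u-u^\circ|\le\rho$ on $[0,t_1]$.

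At any update time $t\le t_1$, inequality (7) with $\gamma=\rho t$, together with (12), gives
$$\tfrac12\rho t\le\tfrac15\rho t+4\eta_j .$$
So the last such update time tends to $0$. The packet issued at that time starts at a state tending to $x_0$, has length at least $t_1/2$ for large $j$, and does not fail. Along a subsequence its sampling instants converge, and the resulting trajectories converge uniformly. Since $\mathcal X$ and $\Omega(\varepsilon)$ are closed, the limit is a packet at $x_0$, with at most $N$ samples, that does not fail. This is a contradiction.

Hence no strategy succeeds from any state of $\mathcal X$ sufficiently close to $x_0$. These states contain a nonempty open set, because the flow of $u^\circ$ over $[0,2]$ is a homeomorphism that takes $x_0$ to a point of the solid ellipsoid $\Omega(\varepsilon_f)$.

(ii) Take $\theta=0$ and $\ell=110\rho/K_u$, which satisfy (3). For a packet with one sample and $\ell\le\Delta\le2$, put $s=\min\{\Delta,1/2\}$. Then $s\ge\ell$ and $s\ge\Delta/4$, so
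$$2D(\tfrac12)\ge2D(s)=K_u\ell(2s-\ell)\ge\tfrac14K_u\ell\Delta>27\rho\Delta .$$
By convexity, $e^{2\Delta}\le1+27\Delta$ on $[0,2]$. Lemma 2 with $\beta=\rho$ thus gives $V_f(x(\Delta+2))>\rho^2$ for every continuation, so $x(\Delta)\notin\mathcal X$. It also gives $\sqrt{V_f(x(t))}>28\rho$ for $1\le t\le\Delta$, so $\Omega(\varepsilon)$ is not entered during the packet. ∎

**Remark 1 (Relation to the proof in [1]).** Part (i) contradicts Theorem 1 of [1] for every fixed $N$ and $K_u$, once $\rho$ is small. Two steps of the argument there are not justified. First, Remark 3 of [1] uses the usual candidate input [12], namely the old plan followed by $\kappa$. This input generally jumps at the junction, so it violates the slope bound even if $\kappa$ does not. Second, the proof of Lemma 1 of [1] applies the plan for one state at another state, where it need not meet the terminal constraint. The next section supplies replacements for both steps.

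## IV. Constructing Admissible Inputs

We return to a general plant satisfying Assumptions 1 and 2. Let $\delta>0$ be the sampling period, and put
$$\tau=1/K_u,\qquad b=K_u\delta .$$
In this section we assume
$$\tau\le\zeta\rho,\qquad b\le\zeta\rho,\qquad\text{where }\ 0<\zeta\le\min\{1/128,\ T_p/4\}. \tag{13}$$
The constants $c,C$ do not depend on $\zeta$. Note that $\delta=b\tau\le\tau$. All trajectories below stay in a fixed ball, so their speeds are bounded by $C$. The *cost* of an input on an interval is the integral of $F$ plus the value of $V_f$ at the end point.

The first lemma compensates for the hold error. It contracts the rest of the plan toward a suitable constant, with a weight that decays as fast as the slope bound allows.

**Lemma 3.** *Let $u$ be a plan with trajectory $x$, and hold $u(0)$ on $[0,\delta]$. There is an admissible continuation $v$ on $[\delta,T_p]$ whose end point is within $C(b+\tau)\delta$ of $x(T_p)$. Its cost on $[\delta,T_p]$ exceeds that of the plan on the same interval by at most*
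$$C\delta\big(b\|u(0)\|+(b+\tau)^2\big). \tag{14}$$

*Proof.* Let $\tilde u$ be the held value followed by $v$, let $\tilde x$ be its trajectory, and put $W(s)=\int_0^s(\tilde u-u)$. We use a standard estimate in terms of the integrated input error (see, e.g., [13]). Almost everywhere,
$$\frac d{ds}\big(\tilde x-x-g(x)W\big)=\phi(\tilde x,\tilde u)-\phi(x,\tilde u)-\Big(\frac d{ds}g(x)\Big)W .$$
Gronwall's inequality therefore gives
$$\|\tilde x(s)-x(s)\|\le C\|W(s)\|+C\int_0^s\|W\| . \tag{15}$$
On $[0,\delta]$ we have $\|W\|\le b\delta/2$.

If $\|u(0)\|>1/8$, take $v=u$. By (15), the end point and the cost change by at most $Cb\delta$, which suffices. From now on let $\|u(0)\|\le1/8$.

*Step 1: the weight.* For $r>0$ and $s\in[\delta,T_p]$, put
$$\omega(s)=\exp\Big(-\int_\delta^s\frac{K_u\,dt}{\|u(t)\|+r}\Big),\qquad Z=\int_\delta^{T_p}\omega .$$
Let $\langle\cdot\rangle$ denote the average with density $\omega/Z$. The map $r\mapsto\|\langle u\rangle\|+b$ sends $[b,1+b]$ continuously into itself, and we let $r$ be a fixed point. With $\bar u=\langle u\rangle$ and $S=\langle\|u-\bar u\|^2\rangle^{1/2}$, we then have $\|\bar u\|=r-b$ and
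$$\tfrac12r\tau\le Z\le\tau(2r+S). \tag{16}$$
The lower bound follows by integrating $\omega(s)\ge e^{-(s-\delta)/(r\tau)}$ over $[\delta,\delta+r\tau]$. For the upper bound, $-\int\dot\omega\le1$ means that $Z\langle(\|u\|+r)^{-1}\rangle\le\tau$. Jensen's inequality then gives $Z\le\tau\langle\|u\|+r\rangle\le\tau(2r+S)$.

We claim that
$$r\le4\|u(0)\|+8b\qquad\text{or}\qquad r\le8S. \tag{17}$$
Suppose the first inequality fails. On $[\delta,\delta+r\tau/4]$ we have $\omega\ge3/4$ and $\|u\|\le\|u(0)\|+b+r/4$, so $\|u-\bar u\|\ge r/2$. Hence $S^2Z\ge3r^3\tau/64$. By (16), $S^2(2r+S)\ge3r^3/64$, which implies $S\ge r/8$.

In either case of (17), $r\le1$. In the first case this is immediate. In the second it follows from $b\le1/128$ and
$$(r-b)^2+r^2/64\le\|\bar u\|^2+S^2=\langle\|u\|^2\rangle\le1 .$$

*Step 2: the input.* Define
$$u_c=\bar u-\frac{2W(\delta)}\delta,\qquad\lambda=\frac{\delta\,\omega}{2Z},\qquad v=(1-\lambda)u+\lambda u_c .$$
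Then $\|u_c-\bar u\|\le b$, so $\|u_c\|\le r\le1$. By (16), $0\le\lambda\le b/r\le1$. Hence $\|v\|\le1$, and
$$\|\dot v\|\le(1-\lambda)K_u+\lambda K_u\frac{\|u_c-u\|}{\|u\|+r}\le K_u .$$
Thus $v$ is admissible. Also $\int_\delta^{T_p}(v-u)=\frac\delta2(u_c-\bar u)=-W(\delta)$, so $W(T_p)=0$.

*Step 3: the estimates.* Since $\omega\le-2\tau\dot\omega$, two integrations by parts give $\langle(s-\delta)^2\rangle\le8\tau^2$. For $s\ge\delta$ we have $W(s)=-\int_s^{T_p}\lambda(u_c-u)$. By the Cauchy–Schwarz inequality,
$$\int_0^{T_p}\|W\|\le b\delta^2+\tfrac\delta2\big\langle(s-\delta)\|u_c-u\|\big\rangle\le C\tau\delta(S+b).$$
By (15) and $W(T_p)=0$, the end point and the state-dependent part of the cost change by at most $C\tau\delta(S+b)$. As $S\le1$, the end point bound follows.

For the input-dependent part, convexity gives
$$\int_\delta^{T_p}\big(v^{\mathsf T}Rv-u^{\mathsf T}Ru\big)\le\tfrac\delta2\big(u_c^{\mathsf T}Ru_c-\langle u^{\mathsf T}Ru\rangle\big)\le\delta\,(Crb-cS^2).$$
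Using (17), the total increase in cost is at most
$$\delta\big(Cb\|u(0)\|+C(b+\tau)(S+b)-cS^2\big).$$
Maximizing over $S$ gives (14). ∎

The second lemma restores the length of the horizon. We slow down the end of the given input and mix in a value of the local controller at the same rate, so that no jump occurs.

**Lemma 4.** *Let $u$ be admissible on $[0,T_p-\delta]$, with a trajectory $x$ ending at $\xi\in\Omega(\varepsilon)$, and put $k=\kappa(\xi)$. There is an admissible input $v$ on $[0,T_p]$ whose trajectory $\tilde x$ from $x(0)$ satisfies*
$$V_f(\tilde x(T_p))\le V_f(\xi)-\delta F(\xi,k)+C\rho\tau\delta. \tag{18}$$
*The cost of $v$ exceeds that of $u$ by at most $C\rho\tau\delta$.*

*Proof.* Let $\lambda(t)=\lambda_0e^{(t-T_p)/(2\tau)}$ and $\Lambda(t)=\int_0^t\lambda$, with $\lambda_0$ chosen so that $\Lambda(T_p)=\delta$. By (13), $\lambda_0\le b<1$. Moreover,
$$\Lambda\le2\tau\lambda,\qquad\int_0^{T_p}(T_p-t)^j\lambda(t)\,dt\le C\tau^j\delta\quad(j=0,1,2). \tag{19}$$
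The map $t\mapsto t-\Lambda(t)$ takes $[0,T_p]$ increasingly onto $[0,T_p-\delta]$. Put
$$\hat u(t)=u(t-\Lambda(t)),\qquad\hat x(t)=x(t-\Lambda(t)),\qquad v=(1-\lambda)\hat u+\lambda k .$$
Then $\|v\|\le1$. Since $2\dot\lambda=K_u\lambda$, we also have $\|\dot v\|\le(1-\lambda)^2K_u+2\dot\lambda\le K_u$.

Because the plant is input-affine,
$$\dot{\hat x}=(1-\lambda)\phi(\hat x,\hat u),\qquad\dot{\tilde x}=(1-\lambda)\phi(\tilde x,\hat u)+\lambda\phi(\tilde x,k). \tag{20}$$
Gronwall's inequality gives $\|\tilde x-\hat x\|\le C\Lambda$. Since $\hat x(T_p)=\xi$ and $\Lambda\le\delta\le\tau$, it follows that
$$\|\tilde x(t)-\xi\|\le C(\tau+T_p-t),\qquad\|\tilde x(t)\|+\|\hat x(t)\|\le C(\rho+T_p-t).$$
Subtracting the equations in (20) and using (19), we obtain
$$\|\tilde x(T_p)-\xi-\delta\phi(\xi,k)\|\le C\int_0^{T_p}(\tau+T_p-t)\lambda(t)\,dt\le C\tau\delta .$$
Expanding $V_f$ at $\xi$ now gives (18), by Assumption 2, $\|\xi\|\le C\rho$ and $\delta^2\le\rho\tau\delta$.

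By convexity of $F$ in $u$ and the same trajectory bounds,
$$F(\tilde x,v)\le(1-\lambda)F(\hat x,\hat u)+\lambda F(\xi,k)+C(\tau+T_p-t)(\rho+T_p-t)\lambda .$$
The first term on the right integrates to $\int_0^{T_p-\delta}F(x,u)$, the second to $\delta F(\xi,k)$, and the third to at most $C\rho\tau\delta$. Adding (18) proves the cost bound. ∎

## V. Stability Analysis

We now give two valid strategies. As in [10], [11], errors are absorbed by a margin at the terminal region. No continuity of $J^*$ is needed.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are constants $c_1,C_1>0$, depending only on $L_\phi,L_G,P,Q,R$ and $T_p$, with the following properties.*

*(i) If $N\ge C_1K_u/\rho$, then sending a single packet of length $T_p$ with $N$ equally spaced samples is a valid strategy.*

*(ii) If $K_u\ge C_1/\rho$ and $0<\delta\le c_1\rho/K_u$, then sending one sample per packet with period $\delta$ is a valid strategy.*

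*Proof.* (i) The held input is within $K_uT_p/N$ of the plan. By Gronwall's inequality, the final state is within $CK_u/N$ of $\Omega(\rho^2)$. It lies in $\Omega(2\rho^2)$ if $C_1$ is large enough.

(ii) For any prescribed small $\zeta$, we can choose $c_1$ and $C_1$ so that (13) holds. Let $x(0)\in\mathcal X\setminus\Omega(\varepsilon)$, with plan $u^*$ and predicted trajectory $x^*$. Lemma 3 gives an admissible input of duration $T_p-\delta$ that leads from $x(\delta)$ to a point $\xi$ with
$$V_f(\xi)\le\rho^2(1+C\zeta\delta).$$
For small $\zeta$ we have $\xi\in\Omega(\varepsilon)$, so Lemma 4 applies to this input. Since $F(\xi,k)\ge cV_f(\xi)$, the resulting input of duration $T_p$ ends at a point where
$$V_f\le(1-c\delta)(1+C\zeta\delta)\rho^2+C\zeta\rho^2\delta\le\rho^2,$$
provided that $\zeta$ is small enough. Hence $x(\delta)\in\mathcal X$.

The cost bounds of the two lemmas give
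$$J^*(x(\delta))-J^*(x(0))\le-\int_0^\delta F(x^*,u^*)\,ds+C\delta\big(b\|u^*(0)\|+\zeta\rho^2\big).$$
On $[0,\delta]$ we have
$$F(x^*,u^*)\ge c\big(\|x(0)\|^2+\|u^*(0)\|^2\big)-C(\delta^2+b^2),$$
and $\|x(0)\|^2\ge c\rho^2$. By Young's inequality, the term $Cb\|u^*(0)\|$ is absorbed by $c\|u^*(0)\|^2$, at the price of a further multiple of $b^2\le\zeta^2\rho^2$. For a sufficiently small constant $\zeta$, we conclude that
$$J^*(x(\delta))-J^*(x(0))\le-c\rho^2\delta .$$
This holds at every update outside $\Omega(\varepsilon)$. Since $J^*\ge0$, there are only finitely many such updates. ∎

Let $N^*$ be the least packet size for which a valid strategy exists. Let $\delta^*(K_u)$ be the supremum of the minimum inter-execution times of valid strategies with $N=1$, and set it to zero if there is no such strategy.

**Corollary 1.** *For the plant (2) with $\rho\le10^{-4}$ and $K_u\ge10^4\rho$, the following hold.*

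*(i) The least packet size satisfies*
$$10^{-4}\,\frac{\min\{K_u,1/K_u\}}\rho<N^*\le\Big\lceil\frac{C_1K_u}\rho\Big\rceil .$$
*Thus $N^*=\Theta(K_u/\rho)$ for $K_u\le1$, and $N^*$ has order $1/\rho$ for every fixed $K_u$.*

*(ii) We have $N^*>1$ if $K_u\le10^{-4}/\rho$, and $N^*=1$ if $K_u\ge C_1/\rho$. In the latter case,*
$$c_1\rho/K_u\le\delta^*(K_u)\le110\rho/K_u .$$

*(iii) $\displaystyle\sup_{K_u\ge10^4\rho}\delta^*(K_u)=\Theta(\rho^2)$.*

*Proof.* Parts (i) and (ii) combine Theorems 1 and 2. If $\delta^*(K_u)>0$, then $K_u>10^{-4}/\rho$ by Theorem 1(i), so $\delta^*(K_u)\le1.1\cdot10^6\rho^2$ by Theorem 1(ii). Choosing $K_u=\max\{C_1,1\}/\rho$ gives the matching lower bound in (iii). ∎

**Remark 2 (Very small slope bounds).** A lower restriction on $K_u/\rho$ is necessary, since Theorem 2(i) shows that a single held value suffices when $K_u\le\rho/C_1$. For $K_u=O(\rho)$, however, every plan is within $O(\rho)$ of a constant. For the plant (2), the set $\mathcal X$ then lies in a tube of radius $O(\rho)$ around a curve in $\mathbb R^3$.

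## VI. The Linear Case

The nonlinear terms of (2) serve to exclude long packets. The failure of short packets below the threshold $K_u\sim1/\rho$ already occurs for linear plants.

**Theorem 3.** *Let $\phi(x,u)=Ax+Bu$ with $m=1$, and suppose that $B$ and $e^{AT_p}B$ are linearly independent. There are $K_0,c_2>0$, depending only on $A,B,P,T_p$, such that the following holds whenever $K_0\le K_u\le c_2/\rho$. From some state in $\mathcal X\setminus\Omega(\varepsilon)$, every input gives*
$$x(\Delta)\notin\mathcal X\cup\Omega(\varepsilon)\qquad\text{for all }\ 0<\Delta\le\frac1{60K_u}.$$

The proof is given in the Appendix.

**Remark 3 (Algorithm 2 of [1]).** The error bound $E_x$ in Lemma 2 of [1] is at least $K_uL_G\Delta^2/N$. The triggering condition there keeps it below $C\sigma\Delta$, where $\sigma\in(0,1)$ is the tuning parameter of [1]. Hence $\Delta\le C\sigma N/K_u$. Under the hypotheses of Theorem 3, the algorithm therefore loses feasibility after its first packet from that state whenever $\sigma N$ is small enough.

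## VII. Conclusion and Future Work

We have bounded what any triggering and selection rule can guarantee on the whole feasible set in the slope-constrained architecture of [1], with quadratic costs and $\varepsilon=2\varepsilon_f=2\rho^2$. For a fixed slope bound, the worst-case packet size has order $1/\rho$, which uniform sampling of a single plan already attains. Unless plans are almost constant, one sample per packet requires in the worst case a slope bound of order at least $1/\rho$, and the best minimum inter-execution time then has order $\rho^2$.

Two questions remain open. Our bounds on the packet size do not match when $1\ll K_u\ll1/\rho$. We have also not determined the best inter-execution time for $N\ge2$.

## Appendix

*Proof of Theorem 3.* Write $T=T_p$ and $\tau=1/K_u$. The hypothesis implies that $AB$ is not a multiple of $B$. We can therefore choose $q$ with
$$q^{\mathsf T}B=0,\qquad q^{\mathsf T}AB=-1,\qquad q^{\mathsf T}e^{AT}B\ne0 .$$
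For $\theta\ge0$, put
$$t_*=T-\theta,\qquad\Phi(t)=q^{\mathsf T}e^{A(t_*-t)}x(t),\qquad\psi(t)=q^{\mathsf T}e^{A(t_*-t)}B,$$
so that $\dot\Phi=\psi u$. Fix $r_0\in(0,T/3)$ so small that, for all $\theta\le r_0$,
$$|\psi|\ge r_0\ \text{ on }[0,r_0],\qquad\frac12\le\frac{\psi(t)}{t-t_*}\le2\ \text{ for }0<|t-t_*|\le r_0 .$$
In this proof let $\nu(h)=\max\{q^{\mathsf T}e^{-Ah}x:V_f(x)\le1\}$, and let $\nu_1>0$ be a Lipschitz constant of $\nu$ on $[0,r_0]$. Take $\theta=5\nu_1\rho$. Choose $K_0$ and $c_2$ so that $\tau\le r_0/4$ and $\theta\le\tau/60$.

Let $\mu$ be the minimum of $\int_0^T\psi u$ over admissible inputs. Choose $x(0)$ so that a minimizing input steers it to the point of $\Omega(\varepsilon_f)$ where $\Phi(T)=\rho\nu(\theta)$. Then $x(0)\in\mathcal X$ and $\Phi(0)=\rho\nu(\theta)-\mu$.

Testing with the input $-\operatorname{sgn}(\psi(0))(1-t/r_0)_+$ shows that $\mu\le-r_0^2/2$. For $K_0$ large enough, we thus have $\Phi\ge r_0^2/4$ on $[0,\tau]$ under every input. Since $\rho\le c_2/K_0$, enlarging $K_0$ ensures that the state stays outside $\Omega(\varepsilon)$ on this interval.

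Now let $0<\Delta\le\tau/60$, and let $v$ minimize $\int_\Delta^{T+\Delta}\psi v$ over admissible inputs. Suppose that $\psi<0$ at all points of $[\Delta,T+\Delta]$ at distance less than $2\tau$ from a time $t$. Then $v(t)=1$, since otherwise the admissible input $s\mapsto\max\{v(s),1-K_u|s-t|\}$ would have a smaller integral. The symmetric statement holds where $\psi>0$. Consequently
$$v(\Delta)=-\operatorname{sgn}\psi(0),\qquad v(t_*-2\tau)=1 .$$

We claim that $v\ge1/2$ on $[T,T+\Delta]$. If not, then $v<3/4$ on $[t_*-\tau/5,t_*]$, because $\theta+\Delta\le\tau/30$. Replacing $v$ by $1$ after time $t_*-2\tau$ preserves admissibility and changes the integral by at most
$$-\frac1{16}\Big(\frac\tau5\Big)^2+2\Big(\frac\tau{30}\Big)^2<0 .$$
This contradicts minimality and proves the claim.

Extend $v$ to $[0,\Delta]$ by the constant $v(\Delta)$. The extension is admissible, and it minimizes $\psi u$ pointwise on $[0,\Delta]$. Hence any input on $[0,\Delta]$, followed by any admissible input, gives
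$$\Phi(T+\Delta)\ge\Phi(0)+\int_0^{T+\Delta}\psi v\ge\Phi(0)+\mu+\frac{\theta\Delta}4=\rho\nu(\theta)+\frac54\rho\nu_1\Delta>\rho\nu(\theta+\Delta).$$
Thus $x(T+\Delta)\notin\Omega(\varepsilon_f)$, and so $x(\Delta)\notin\mathcal X$. ∎

## References

[1] K. Hashimoto, S. Adachi, and D. V. Dimarogonas, "Self-triggered model predictive control for nonlinear input-affine dynamical systems via adaptive control samples selection," *IEEE Trans. Autom. Control*, vol. 62, no. 1, pp. 177–189, 2017. arXiv:1603.03677.

[2] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE CDC*, 2012, pp. 3270–3285.

[3] K. Hashimoto, S. Adachi, and D. V. Dimarogonas, "Self-triggered model predictive control for continuous-time systems: A multiple discretizations approach," in *Proc. IEEE CDC*, 2016. arXiv:1609.02259.

[4] K. Hashimoto, S. Adachi, and D. V. Dimarogonas, "Event-triggered intermittent sampling for nonlinear model predictive control," *Automatica*, 2017. arXiv:1703.05088.

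[5] N. He, D. Shi, and T. Chen, "Self-triggered model predictive control for networked control systems based on first-order hold," *Int. J. Robust Nonlinear Control*, 2018.

[6] Z. Sun, L. Dai, K. Liu, D. V. Dimarogonas, and Y. Xia, "Robust self-triggered MPC with adaptive prediction horizon for perturbed nonlinear systems," *IEEE Trans. Autom. Control*, 2019.

[7] L. Magni and R. Scattolini, "Model predictive control of continuous-time nonlinear systems with piecewise constant control," *IEEE Trans. Autom. Control*, vol. 49, no. 6, 2004.

[8] S. Schutz, C. Vallon, and F. Borrelli, "An adaptive-sampling control framework for constrained linear systems with robust safety guarantees," arXiv:2609.22703, 2026.

[9] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, no. 10, 2004.

[10] H. Michalska and D. Q. Mayne, "Robust receding horizon control of constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 38, no. 11, 1993.

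[11] S. Yu, M. Reble, H. Chen, and F. Allgöwer, "Inherent robustness properties of quasi-infinite horizon nonlinear model predictive control," *Automatica*, vol. 50, no. 9, 2014.

[12] H. Chen and F. Allgöwer, "A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability," *Automatica*, vol. 34, no. 10, pp. 1205–1217, 1998.

[13] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.
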